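# Rounding and Maximizing Submodular Functions with Range $\{0,\dots,k\}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a smooth function with diminishing returns, evaluated on the densities of a set in a fixed number of blocks of size $m$, can be rounded to an integer-valued submodular function with range $O(m)$. Every value and every marginal is approximately preserved. The standard rounding uses range $\Theta(m^2)$, and we show that this is unavoidable if the elements of a block are treated symmetrically.

This determines the query complexity of approximately maximizing a submodular function $f:2^{[n]}\to\{0,\dots,k\}$, up to a constant in the exponent. For fixed $\epsilon>0$, ratio $1/2+\epsilon$ without constraints takes $2^{\Theta(k)}$ queries. Ratio $1-1/e+\epsilon$ for monotone functions under a cardinality constraint takes $(n/k)^{\Theta(k)}$ queries. The upper bounds follow from the pseudo-Boolean DNF representation of Raskhodnikova and Yaroslavtsev. The classical hard instances for these ratios give only exponents of order $\sqrt k$.

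The same tools yield a version of Vondrák's symmetry gap theorem for integer-valued functions with bounded marginals.

## 1 Introduction

We study how many value queries are needed to maximize a submodular function with a small integral range. A function $f:2^{[n]}\to\mathbb R$ is *submodular* if its *marginals* $f(S\cup\{i\})-f(S)$, for $i\notin S$, do not increase as $S$ grows. It is *monotone* if they are nonnegative.

Raskhodnikova and Yaroslavtsev [RY13] proved that a submodular $f:2^{[n]}\to\{0,\dots,k\}$ is a *pseudo-Boolean $2k$-DNF*: a maximum of terms, each a constant times a conjunction of at most $2k$ literals. For monotone $f$, at most $k$ positive literals suffice. They used this for learning, but it also gives two exact maximization algorithms.

1. The function attains its maximum on the whole subcube of some term. Hence the best of $2\cdot4^k$ uniformly random sets is optimal with probability at least $2/3$.
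2. If $f$ is monotone, every set has a subset of size at most $k$ with the same value. Hence $(en/k)^k$ queries suffice under a cardinality constraint, for $n\ge k$.

With polynomially many queries, one gets ratio $1/2$ for the first problem [BFNS15] and $1-1/e$ for the second [NWF78]. We ask what lies in between.

> *Can a small integral range be used to beat these ratios substantially faster than by searching the DNF?*

The classical lower bounds [NW78, FMV11, Von13] do not settle this. They hide a set of size $m$ using second differences that are a $1/m^2$ fraction of the range. Making these integral forces $k=\Omega(m^2)$, so the resulting exponents are only of order $\sqrt k$. Integrality is a real obstacle here: integer-valued instances with the same symmetry and small marginals are nearly concave (Appendix A), whereas the hard instances are far from concave. We show that the answer is nevertheless no.

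**Structural result.** Our main tool is a rounding theorem. We state it for integer arrays, since we need this generality later.

Let $Q=\prod_{a=1}^d[0,B_a]$, where the $B_a$ are positive integers. Let $Q_m$ be the set of $m\times d$ integer arrays $x$ with rows $x_1,\dots,x_m\in Q$. The *profile* of $x$ is $\mu(x)=\frac1m\sum_v x_v$. If all $B_a=1$, then $x$ is a subset of $[m]\times[d]$, and $\mu(x)$ lists its densities in the $d$ columns. For a position $i=(v,a)$, write $\Delta_if(x)=f(x+e_i)-f(x)$.

A function on $Q_m$ has *diminishing returns*, or *is DR*, if $\Delta_i\Delta_jf\le0$ wherever this is defined, including for $i=j$. For set functions, this is submodularity. A function $F$ on $Q$ is *DR* if it is $C^\infty$ on a neighborhood of $Q$ and all its second partial derivatives are nonpositive on $Q$. It is *strictly DR* if they are all negative.

**Definition 1.1 (Rounding).** An *$(L,\eta)$-rounding* of $F$ is a DR function $f:Q_m\to\mathbb Z$ such that, wherever the expressions are defined,
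$$|f(x)-LmF(\mu(x))|\le\eta Lm\qquad\text{and}\qquad|\Delta_{(v,a)}f(x)-L\,\partial_aF(\mu(x))|\le\eta L.$$

**Theorem 1.2 (Rounding with linear range).** For every DR function $F$ on $Q$ and every $\eta>0$, there is $L_0$ such that $F$ has an $(L,\eta)$-rounding on $Q_m$ for all integers $L,m\ge L_0$.

Thus $L$ can stay constant as $m$ grows, and the range is $O(m)$. For set functions, this is optimal whenever $F$ is nonconstant and the error is small. Indeed, by the DNF representation, any set can be turned into a maximizer by changing $2k$ elements, which moves its profile by only $O(k/m)$.

The proof evaluates $F$ on constant-size samples of rows, given by an expander, and rounds each sample separately. This alone does not control the marginals, because some samples are unrepresentative. We therefore add a hidden variable that tracks the true profile, and replace $F$ by its tangent plane on the samples that disagree with it. Minimizing over this variable in a small moving window preserves diminishing returns.

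**Maximization.** An *$\alpha$-approximation algorithm* outputs, with probability at least $2/3$, a feasible set whose value is at least $\alpha$ times the optimum. It may be adaptive and computationally unbounded.

**Theorem 1.3.** For every $\epsilon\in(0,1/e)$ there are $c>0$ and $k_0$ such that the following hold for all $k\ge k_0$ and $n\ge2k$.

1. Every $(1/2+\epsilon)$-approximation algorithm for unconstrained maximization of submodular functions $f:2^{[n]}\to\{0,\dots,k\}$ makes at least $2^{ck}$ queries.
2. Every $(1-1/e+\epsilon)$-approximation algorithm for maximizing monotone submodular functions $f:2^{[n]}\to\{0,\dots,k\}$ under a cardinality constraint makes at least $(n/k)^{ck}$ queries.

Both bounds hold even if all marginals are bounded in absolute value by a constant depending only on $\epsilon$.

Up to the constant in the exponent, any fixed improvement over the classical ratios therefore costs as much as exact maximization.

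Theorem 1.2 does not suffice for this, because a query lower bound needs two functions that agree *exactly* on typical queries. The second ingredient is a gluing lemma (Lemma 3.1), which makes two roundings coincide on a region where the underlying smooth functions coincide.

**Implications for other constraints.** Part 1 of Theorem 1.3 is a case of an integral version of the symmetry gap theorem [Von13]. Let $f_0:2^{[d]}\to\mathbb R_{\ge0}$ be submodular and invariant under a permutation group $\mathcal G$. Let $F_0$ be its multilinear extension to $[0,1]^d$. Let $P$ replace each coordinate of a vector by the average over its $\mathcal G$-orbit.

Fix $\mathcal K\subseteq[0,1]^d$ such that membership of $u\in[0,1]^d$ depends only on $Pu$. Call $x\subseteq[m]\times[d]$ *feasible* if $\mu(x)\in\mathcal K$. This includes cardinality constraints, and partition constraints whose parts are unions of orbits.

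**Theorem 1.4 (Integral symmetry gap).** Suppose that $u^*\in\mathcal K\cap\{0,1\}^d$, that $F_0(u^*)>0$, and that $F_0(Pu)\le\gamma F_0(u^*)$ for all $u\in\mathcal K$. For every $\epsilon>0$ there is an integer $C$ such that every $(\gamma+\epsilon)$-approximation algorithm makes $2^{\Omega(m)}$ queries, even on submodular functions with range $\{0,\dots,Cm\}$ and marginals in $[-C,C]$. If $f_0$ is monotone, these functions can be taken monotone.

For example, the hardness of $0.478$ for non-monotone maximization under a matroid constraint [OV11] holds with $2^{\Omega(k)}$ queries for range $\{0,\dots,k\}$.

We do not estimate how our constants depend on $\epsilon$. Also, $F$ and $d$ are fixed in Theorem 1.2. We leave open whether *every* submodular function on $n$ elements can be approximated, after scaling, by one with integral range $O(n)$.

### 1.1 Related work

**Submodular functions with small range.** After [RY13], this class was shown to have decision trees of rank $2k$ [FKV13] and approximating juntas of size $O(k\log(k/\epsilon))$ [FV13]. These works concern representation, learning and testing. We are not aware of earlier work on how the range affects the cost of beating the ratios $1/2$ and $1-1/e$.

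**Rounding.** Iwata [Iwa97] used the fact that $\lfloor f(S)\rfloor+|S|(n-|S|)$ is submodular whenever $f$ is. The correction is negligible only when the range is much larger than $n^2$. We apply this device to functions of constantly many variables. We also adapt two classical arguments: partial minimization preserves submodularity [Top78], and the minimum of two submodular functions with monotone difference is submodular [Lov83]. Balcan and Harvey [BH11] used expanders, in a different way, to construct matroids that are hard to learn.

**Lower bounds for maximization.** The thresholds $1-1/e$ and $1/2$ are due to Nemhauser and Wolsey [NW78] and to Feige, Mirrokni and Vondrák [FMV11]. Vondrák [Von13] unified them through the symmetry gap; see [OV11, FK26] for further applications. The real-valued instances in Section 4 are versions of these classical ones. The slowly varying cutoff in Lemma 2.1 is modeled on [Von13].

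Normalized monotone integer-valued submodular functions with marginals at most $\ell$ are rank functions of unions of $\ell$-element blocks in a matroid [Hel74]. The closest integral lower bounds thus concern matroid parity. Those of Lovász [Lov81] and Jensen and Korte [JK82] hide an additive gain of $1$, so they apply to exact maximization. A recent preprint [SA26] proves asymptotically tight oracle inapproximability for matroid $\ell$-parity with large $\ell$. Its objective counts fully independent blocks, and a gap for that objective does not by itself give the thresholds $1/2$ or $1-1/e$ for function values.

## 2 Representing smooth functions by integral submodular functions

In this section, we prove Theorem 1.2. We first construct the real-valued function that is applied to each sample. In the next lemma, $z$ represents the profile of a sample and $Mw$ represents a guess for the true profile.

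**Lemma 2.1.** Let $F$ be strictly DR on $Q$, and let $\eta>0$. There are an invertible matrix $M$, a convex open set $\Omega\supseteq M^{-1}Q$, and a $C^2$ function $\Psi(z,w)$ on a neighborhood of $Q\times\Omega$ with the following properties.

- (a) $\partial_{z_a}\partial_{z_b}\Psi\le0$ and $\partial_{z_a}\partial_{w_b}\Psi\le0$ on $Q\times\Omega$, for all $a,b$.
- (b) $|\partial_{z_a}\Psi(z,w)-\partial_aF(Mw)|\le\eta$ on $Q\times\Omega$, for all $a$.
- (c) At each point $(u,M^{-1}u)$ with $u\in Q$, we have $\nabla_w\Psi=0$, and $\nabla_w^2\Psi$ is positive definite with negative off-diagonal entries.

*Proof.* Choose a closed box $Q'$, containing $Q$ in its interior, on which $F$ is still strictly DR. Implicit constants in this proof depend only on $F$ and $Q'$. For $z,y\in Q'$ and a small $\delta\in(0,1/(2d))$, put
$$t=\|z-y\|_2,\qquad E=F(z)-F(y)-\langle\nabla F(y),z-y\rangle,\qquad\kappa=\frac{t^\delta}{t^\delta+\delta}.$$
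Define $\Phi(z,y)=F(z)-\kappa E$. This interpolates between $F(z)$ and the tangent plane of $F$ at $y$.

Let $D$ and $D^2$ stand for arbitrary first and second partial derivatives in $(z,y)$. Then $E=O(t^2)$, $DE=O(t)$ and $D^2E=O(1)$. For $t>0$, we have $Dt=O(1)$, $D^2t=O(1/t)$, and
$$t\kappa'=\delta\kappa(1-\kappa),\qquad|t^2\kappa''|\le2\delta\kappa(1-\kappa).$$
The product rule gives
$$D(\kappa E)=\kappa\,DE+O(\delta\kappa(1-\kappa)t),\qquad D^2(\kappa E)=\kappa\,D^2E+O(\delta\kappa(1-\kappa)).\tag{1}$$
As $t\to0$, the quantities $\kappa E$, $D(\kappa E)$ and $D^2(\kappa E)$ are $o(t^2)$, $o(t)$ and $o(1)$, respectively. Hence $\kappa E$ is $C^2$, and its first and second derivatives vanish where $z=y$.

Since $\partial_{z_a}E=\partial_aF(z)-\partial_aF(y)$, equation (1) yields
$$\begin{aligned}
\partial_{z_a}\partial_{z_b}\Phi&=(1-\kappa)\big(\partial_a\partial_bF(z)+O(\delta)\big),\\
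\partial_{z_a}\partial_{y_b}\Phi&=\kappa\big(\partial_a\partial_bF(y)+O(\delta)\big),\\
\partial_{z_a}\Phi&=\partial_aF(y)+O((1-\kappa)t)=\partial_aF(y)+O(\delta).
\end{aligned}\tag{2}$$
The last step uses $(1-\kappa)t\le\delta t^{1-\delta}$.

Let $M=I-\delta J$, where $J$ is the all-ones matrix. Its eigenvalues lie in $[1/2,1]$. Put $\Omega=M^{-1}(\operatorname{int}Q')$ and
$$\Psi(z,w)=\Phi(z,Mw)+\delta\big(\tfrac12w^{\mathsf T}Mw-z^{\mathsf T}w\big).$$
Then $\partial_{z_a}\partial_{z_b}\Psi=\partial_{z_a}\partial_{z_b}\Phi$, and
$$\partial_{z_a}\partial_{w_b}\Psi=\kappa\big(\partial_a\partial_bF(Mw)+O(\delta)\big)-\delta\mathbf 1_{a=b}.$$
The second derivatives of $F$ are bounded above by a negative constant on $Q'$, so (a) holds for small $\delta$. Property (b) follows from (2), since $w=O(1)$ on $\Omega$. Where $Mw=z$, we have $\nabla_w\Psi=\delta(Mw-z)=0$ and $\nabla_w^2\Psi=\delta M$. This proves (c). ∎

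The samples are neighborhoods in the following graphs.

**Theorem 2.2 ([Fri08]; see [Alo21, Theorem 1.3]).** For every even $r\ge4$ and all sufficiently large $m$, there is an $r$-regular graph on $[m]$ whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt r$.

*Proof of Theorem 1.2.* After subtracting a small multiple of $(\sum_au_a)^2$, we may assume that $F$ is strictly DR. It suffices to achieve error $O(\eta)$, with a constant depending only on $Q$. Take $\Psi$ from Lemma 2.1, and write $w^*(u)=M^{-1}u$. We choose constants $\rho,c,\sigma,r$ in this order, independently of $L$ and $m$.

By (c) and compactness, there are $\rho,c>0$ with the following property. Whenever $u\in Q$ and $\|w-w^*(u)\|_\infty\le3\rho$, we have $w\in\Omega$ and
$$\Psi(u,w)-\Psi(u,w^*(u))\ge c\|w-w^*(u)\|_\infty^2,\tag{3}$$
$$\partial_{w_a}\partial_{w_b}\Psi(u,w)\le-c\quad\text{for }a\ne b,\tag{4}$$
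$$\|\nabla F(Mw)-\nabla F(u)\|_\infty\le\eta.\tag{5}$$
Let $\Omega_0$ be the compact convex set of all such $w$. Choose $\sigma\in(0,\rho]$ so small that, for every $u\in Q$, a point $w^\circ\in\sigma\mathbb Z^d$ nearest to $w^*(u)$ satisfies
$$\Psi(u,w^\circ)\le\Psi(u,w^*(u))+c\rho^2/2.\tag{6}$$

Take a graph from Theorem 2.2, and let $s_v(x)=\sum_{v'\sim v}x_{v'}$. The eigenvalue bound, applied to each column of $x$, gives
$$\frac1m\sum_v\|s_v(x)/r-\mu(x)\|_2^2\le\frac9r\operatorname{diam}(Q)^2.$$
Since $\Psi$ is Lipschitz on $Q\times\Omega_0$, we can fix $r$ so that, for all $x\in Q_m$ and $w\in\Omega_0$,
$$\Big|\frac1m\sum_v\Psi(s_v(x)/r,w)-\Psi(\mu(x),w)\Big|\le c\sigma^2/10.$$

For $s\in rQ\cap\mathbb Z^d$ and $w\in\Omega_0\cap\sigma\mathbb Z^d$, define the integers
$$\psi(s,w)=\lfloor L\Psi(s/r,w)\rfloor-\Big(\sum_as_a+\sum_aw_a/\sigma\Big)^2,\qquad H(x,w)=\sum_{v=1}^m\psi(s_v(x),w).$$
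The floor changes a second difference by less than $2$, and the square contributes $-2$ to each second difference. By (a), the increments of $\psi$ in $s$ are therefore nonincreasing in $s$ and in $w$. Consequently,
$$\Delta_iH(x,w)\text{ is nonincreasing in each coordinate of }x\text{ and of }w.\tag{7}$$
Also, $|\psi(s,w)-L\Psi(s/r,w)|\le C_1$ for a constant $C_1$ independent of $L$ and $m$. For large $L$, this gives
$$|H(x,w)-Lm\Psi(\mu(x),w)|\le c\sigma^2Lm/5.\tag{8}$$

Let $\Gamma_\theta(x)=\{w\in\sigma\mathbb Z^d:\|w-w^*(\mu(x))\|_\infty\le\theta\}$, and define
$$f(x)=\min_{w\in\Gamma_{3\rho}(x)}H(x,w).$$
The window depends on $x$, but nearby arrays can use a common one.

**Claim 2.3.** Let $m$ be large. If $\|x'-x\|_1\le2$, then $f(x')=\min_{w\in\Gamma_{2\rho}(x)}H(x',w)$.

*Proof.* Let $u=\mu(x')$. By (3) and (6), each $w\in\Gamma_{3\rho}(x')\setminus\Gamma_\rho(x')$ satisfies $\Psi(u,w)\ge\Psi(u,w^\circ)+c\rho^2/2$. By (8) and $\sigma\le\rho$, we get $H(x',w)>H(x',w^\circ)$. So the minimum defining $f(x')$ is attained in $\Gamma_\rho(x')$. For large $m$, we have $\|w^*(\mu(x'))-w^*(\mu(x))\|_\infty\le\rho$, and hence $\Gamma_\rho(x')\subseteq\Gamma_{2\rho}(x)\subseteq\Gamma_{3\rho}(x')$. ∎

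We now show that $f$ is DR. Fix $x,i,j$ with $x+e_i+e_j\in Q_m$, allowing $i=j$. The set $\Gamma=\Gamma_{2\rho}(x)$ is a box in the grid. By (4) and (8), the mixed second differences of $H(x,\cdot)$ on $\Gamma$ are at most $(-1+4/5)c\sigma^2Lm<0$. Summing them gives
$$H(x,w\vee w')+H(x,w\wedge w')\le H(x,w)+H(x,w')\qquad(w,w'\in\Gamma),$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Let $w,w'\in\Gamma$ attain $f(x+e_i)$ and $f(x+e_j)$, respectively. By Claim 2.3 and (7),
$$\begin{aligned}
f(x+e_i+e_j)+f(x)&\le H(x+e_i+e_j,w\vee w')+H(x,w\wedge w')\\
&=H(x,w\vee w')+H(x,w\wedge w')+\Delta_iH(x,w\vee w')+\Delta_jH(x+e_i,w\vee w')\\
&\le H(x,w)+H(x,w')+\Delta_iH(x,w)+\Delta_jH(x,w')\\
&=f(x+e_i)+f(x+e_j).
\end{aligned}$$

It remains to bound the errors. Let $i=(v,a)$. By Claim 2.3, $\Delta_if(x)$ lies between the smallest and the largest value of $\Delta_iH(x,w)$ over $w\in\Gamma_{2\rho}(x)$. Each such value is a sum of $r$ increments of $\psi$. Each increment is within $2C_1$ of $(L/r)\,\partial_{z_a}\Psi(z,w)$ for some $z\in Q$. By (b) and (5), for large $L$,
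$$|\Delta_if(x)-L\,\partial_aF(\mu(x))|\le2\eta L+2rC_1\le3\eta L.$$

Finally, add an integer to $f$ so that $f(0)=\lfloor LmF(0)\rfloor$. Every $x$ is reached from $0$ in at most $m\sum_aB_a$ unit steps. A step in column $a$ changes $LmF(\mu(\cdot))$ by $L\,\partial_aF+O(L/m)$. Summing the errors gives $|f(x)-LmF(\mu(x))|=O(\eta Lm)$ for large $m$. ∎

## 3 A gluing lemma for roundings

Fix a partition of $[d]$ into classes. For $u\in Q$, let $\Sigma u$ be the vector of sums of $u$ over the classes. Then $\Sigma Q$ is again a box with integer sides.

**Lemma 3.1 (Gluing).** Let $F$ and $G$ be strictly DR on $Q$, and suppose that they agree on a relative neighborhood of a compact set $Z\subseteq Q$. Suppose also that $G=\tilde G\circ\Sigma$ for a smooth function $\tilde G$. For every $\eta>0$ and all sufficiently large $L$ and $m$, there are $(L,\eta)$-roundings $f$ of $F$ and $g$ of $G$ such that

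1. $g(x)$ depends only on $(\Sigma x_1,\dots,\Sigma x_m)$, and
2. $f(x)=g(x)$ whenever $\mu(x)\in Z$.

The proof passes from one rounding to the other by taking their minimum. A minimum of DR functions need not be DR. We first add two small concave functions with interleaved slopes, so that every switch between the roundings lowers the marginals.

*Proof.* Choose a smooth $\chi:\mathbb R^d\to[-1,1]$ that equals $1$ on $Z$ and equals $-1$ at all points of $Q$ where $F\ne G$. On $\{u\in Q:\chi(u)>-1\}$, the functions $F$ and $G$ have the same values and gradients. Let $A\ge1$ bound $\|\nabla\chi\|_\infty$ on $Q$. Implicit constants below depend only on $A$ and $Q$.

Let $\tau>0$ be small enough that $F+\tau\chi$ is DR. By Theorem 1.2, take $(L,\tau/10)$-roundings $h_1$ of $F+\tau\chi$ and $\tilde g$ of $\tilde G$, which is DR on $\Sigma Q$. Then $h_0(x)=\tilde g(\Sigma x_1,\dots,\Sigma x_m)$ is an $(L,\tau/10)$-rounding of $G$.

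Put $K=\lceil A\tau L\rceil$ and $q=\lfloor m/(20A)\rfloor$. For large $L$, we have $Kq\le\tau Lm/10$. For $j\in\mathbb Z$, define
$$\ell_j(t)=K(qj^2-2jt)=\frac Kq\big((t-qj)^2-t^2\big),$$
and let
$$W_0=\min_{j\text{ even}}\ell_j,\qquad W_1=\min_{j\text{ odd}}\ell_j.$$
Both functions are concave, take integer values on integers, and lie between $-Kt^2/q$ and $-Kt^2/q+Kq$. For $0\le t\le m\sum_aB_a$, the minimizing indices are $O(1)$. On this interval, the values of $W_0,W_1$ are therefore $O(\tau Lm)$ and their increments are $O(\tau L)$.

Write $|x|$ for the sum of the entries of $x$, and set
$$g(x)=h_0(x)+W_0(|x|),\qquad g'(x)=h_1(x)+W_1(|x|).$$
These are $(L,O(\tau))$-roundings of $G$ and $F$, respectively, and $g$ satisfies item 1. Abbreviate $\chi(\mu(x))$ to $\chi(x)$. Whenever $\chi(x)>-1$,
$$|g'(x)-g(x)-\tau Lm\,\chi(x)|\le0.3\,\tau Lm,\tag{9}$$
$$|\Delta_ih_0(x)-\Delta_ih_1(x)|\le(A+0.2)\tau L\le2K.\tag{10}$$
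Define
$$f(x)=\begin{cases}\min\{g(x),g'(x)\}&\text{if }\chi(x)>-1/2,\\ g'(x)&\text{otherwise.}\end{cases}$$
By (9), item 2 holds, and the two formulas agree when $-1<\chi(x)\le-0.3$.

Consider four points $x,\ x+e_i,\ x+e_{i'},\ x+e_i+e_{i'}$ of $Q_m$. For large $m$, the function $\chi$ varies by less than $0.1$ on them. If $\chi(x)\le-1/2$, then $f=g'$ on all four, and the DR inequality holds.

Otherwise, $f=\min_jp_j$ on all four points, where $p_j(y)=h_{j\bmod2}(y)+\ell_j(|y|)$. Each $p_j$ is DR. By (10), $\Delta_ip_j(x)$ is nonincreasing in $j$. Let $j$ attain the minimum at $x+e_i$, and let $j'$ attain it at $x+e_{i'}$. Exchanging $i$ and $i'$ if necessary, assume $j\le j'$. Then
$$\Delta_if(x+e_{i'})\le\Delta_ip_{j'}(x+e_{i'})\le\Delta_ip_{j'}(x)\le\Delta_ip_j(x)\le\Delta_if(x).$$
Thus $f$ is DR.

The same two cases apply to each pair $x,\ x+e_i$. In the first case, $f=g'$ on the pair. In the second, $\Delta_if(x)$ lies between $\Delta_ig(x)$ and $\Delta_ig'(x)$, while $F$ and $G$ have the same value and gradient at $\mu(x)$. Hence $f$ is an $(L,O(\tau))$-rounding of $F$. Taking $\tau$ small completes the proof. ∎

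## 4 Maximizing submodular functions with small range

In this section, we prove Theorems 1.3 and 1.4. Both use a standard indistinguishability argument.

**Proposition 4.1.** Fix a family of feasible sets and a function $g$. Let $f$ be a random function with $\Pr[f(S)\ne g(S)]\le p$ for every $S$. Suppose that the optimum of $f$ is always at least $V$, and that $g(S)<\alpha V$ for all feasible $S$. Then an $\alpha$-approximation algorithm for the functions $f$ makes at least $2/(3p)-1$ queries.

*Proof.* Fix the random bits of an algorithm with query bound $T$, and run it on $g$. With probability at least $1-(T+1)p$, the function $f$ agrees with $g$ on all queries and on the output. In that event, the run on $f$ is identical and fails. ∎

### 4.1 The symmetry gap

The next lemma is a smooth version of [Von13, Lemma 3.2]. We prove it in Appendix B.

**Lemma 4.2.** For every $\tau>0$ there are $t_0>0$ and positive, strictly DR functions $F,G$ on $[0,1]^d$ such that:

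- $|F-F_0|\le\tau$ and $|G-F_0\circ P|\le\tau$;
- $G$ is a polynomial in the orbit sums;
- $F(u)=G(u)$ whenever $\|u-Pu\|_2\le2t_0$;
- if $f_0$ is monotone, all first partial derivatives of $F$ and $G$ are positive.

*Proof of Theorem 1.4.* Apply Lemma 3.1 to these functions, with the orbits as classes and $Z=\{u\in[0,1]^d:\|u-Pu\|_2\le t_0\}$. Choose $\eta\le\tau$ smaller than the minima of $F$ and $G$ and, in the monotone case, of their first derivatives. Fix a sufficiently large $L$. The resulting $f$ and $g$ are nonnegative integer-valued submodular functions, monotone if $f_0$ is. Their values are $O(Lm)$ and their marginals are $O(L)$.

Let $\pi$ permute each of the $m$ rows by an independent uniformly random element of $\mathcal G$, and put $f_\pi(x)=f(\pi x)$. Both $g$ and feasibility are invariant under $\pi$. For fixed $x$, the profile $\mu(\pi x)$ is an average of $m$ independent vectors in $[0,1]^d$. Its expectation is $P\mu(x)$, which also equals $P\mu(\pi x)$. Hoeffding's inequality gives
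$$\Pr[f_\pi(x)\ne g(x)]\le\Pr[\mu(\pi x)\notin Z]\le2d\,e^{-2t_0^2m/d}.$$

The set $x$ for which all rows of $\pi x$ equal $u^*$ is feasible, and $f_\pi(x)\ge(F_0(u^*)-2\tau)Lm$. Every feasible $x$ has $g(x)\le(\gamma F_0(u^*)+2\tau)Lm$. For small $\tau$, Proposition 4.1 applies with $\alpha=\gamma+\epsilon$. ∎

*Proof of Theorem 1.3, part 1.* Let $f_0$ be the cut function of one edge, let $\mathcal G$ exchange its endpoints, and let $\mathcal K=[0,1]^2$. Then $F_0(u)=u_1+u_2-2u_1u_2$, so we may take $u^*=(1,0)$ and $\gamma=1/2$. Apply Theorem 1.4 with $m=\lfloor k/C\rfloor$, and add $n-2m$ irrelevant elements. ∎

### 4.2 Cardinality constraints on large ground sets

Theorem 1.4 cannot give a bound that grows with $n$ when $k$ is fixed. For this, we hide one element in each of $m$ large groups, and summarize each group by two bounded integers.

*Proof of Theorem 1.3, part 2.* Fix a small $\tau\in(0,1/4)$. Let $T=\ln(1/\tau)$, and choose an integer $D\ge2$ with $2T/(D-1)\le\tau/8$. Let $Q=[0,D]\times[0,\binom D2]$. For $u\in Q$, write $(\alpha,\beta)=u/D$.

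*The smooth functions.* Choose a smooth $\omega:\mathbb R\to(0,1]$ with $\omega=1$ on $(-\infty,\tau/2]$ and $\int_0^1\omega\le\tau$. Define $\theta$ by
$$\theta(0)=1,\qquad\theta'(0)=-1,\qquad\theta''(\alpha)=\omega(\alpha)e^{-\alpha}.$$
On $[0,1]$, we have $0<\theta\le1$, $\theta'<0$ and $\theta''>0$. Moreover, $\theta(1)\le\tau$, and $\theta(\alpha)=e^{-\alpha}$ for $\alpha\le\tau/2$. Hence
$$F(u)=1-\theta(\alpha)e^{-\beta}\qquad\text{and}\qquad G(u)=1-e^{-\alpha-\beta}$$
are strictly DR and have positive first derivatives on $Q$. They agree near $Z=\{u\in Q:\alpha\le\tau/4\}$.

Apply Lemma 3.1 with the single class $\{1,2\}$, and with $\eta\le\tau/2$ smaller than all first derivatives of $F$ and $G$. Fix a sufficiently large $L\ge2^{16/\tau}D^2$. The roundings $f,g$ are nondecreasing, and $f(0)=g(0)$. Subtract this common value from both. Their values are then nonnegative, and within $\tau Lm$ of $LmF(\mu(x))$ and $LmG(\mu(x))$, respectively.

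*The set functions.* Let $m=\lfloor k/L\rfloor$ and $s=\lfloor n/m\rfloor$, so that $s\ge\max\{L,n/k\}$. Take disjoint groups $V_1,\dots,V_m\subseteq[n]$ of size $s$. Choose independent uniformly random elements $o_v\in V_v$, and let $O=\{o_1,\dots,o_m\}$.

For $S\subseteq[n]$, put $t_v=|(S\cap V_v)\setminus\{o_v\}|$, and define $x(S)\in Q_m$ by
$$x_{v,1}=\min\{D,\ D\,\mathbf 1_{o_v\in S}+t_v\},\qquad x_{v,2}=\sum_{j=1}^{t_v}\max\{D-j,0\}.$$
Each entry is a monotone submodular function of $S$. Whether or not $o_v\in S$,
$$x_{v,1}+x_{v,2}=\sum_{j=0}^{|S\cap V_v|-1}\max\{D-j,0\}.\tag{11}$$
Therefore $g(x(S))$ does not depend on $O$.

The function $S\mapsto f(x(S))$ is monotone. To see that it is submodular, let $S\subseteq S'$ and $i\notin S'$. Let $\xi$ and $\xi'$ be the increments of $x(S)$ and $x(S')$ when $i$ is added. Then $\xi\ge\xi'\ge0$. Since $f$ is DR and nondecreasing,
$$f(x(S')+\xi')-f(x(S'))\le f(x(S)+\xi')-f(x(S))\le f(x(S)+\xi)-f(x(S)).$$
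By (11), $\xi$ consists of at most $D$ unit steps, so the marginals are bounded by a constant.

Let $V=\lfloor(1-2\tau)Lm\rfloor\le k$, and put
$$f_O(S)=\min\{V,f(x(S))\},\qquad g^*(S)=\min\{V,g(x(S))\}.$$
Truncation preserves monotone submodularity, so $f_O$ belongs to the required class.

*The gap.* Impose the constraint $|S|\le m$. The profile of $x(O)$ has $(\alpha,\beta)=(1,0)$. There $F\ge1-\tau$, so $f_O(O)=V$. For feasible $S$, equation (11) gives $\alpha+\beta\le1$. Thus, for small $\tau$ and large $k$,
$$g^*(S)\le(1-1/e+\tau)Lm<(1-1/e+\epsilon)V.$$

*Indistinguishability.* Fix any $S\subseteq[n]$, and let $(\alpha,\beta)=\mu(x(S))/D$. Call $v$ a *hit* if $o_v\in S$ and $|S\cap V_v|\le D$. Let $h$ be the number of hits. We claim that $f_O(S)=g^*(S)$ whenever $h\le\tau m/8$.

If $\beta\ge T$, then $F,G\ge1-\tau$ at this profile, and both values equal $V$. Suppose that $\beta<T$. If $v$ is not a hit, then
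$$x_{v,1}=\min\{t_v,D\}\le\frac2{D-1}\,x_{v,2}.$$
Averaging over $v$ gives $\alpha\le h/m+2T/(D-1)\le\tau/4$. So the profile lies in $Z$, and the claim follows.

The hits are independent, and each has probability at most $D/s$. Since $s\ge2^{16/\tau}D^2$,
$$\Pr[f_O(S)\ne g^*(S)]\le2^m(D/s)^{\tau m/8}\le s^{-\tau m/16}\le(n/k)^{-\Omega(k)}.$$
Proposition 4.1 completes the proof. ∎

## A Symmetric roundings need quadratic range

A submodular function on $[m]\times[2]$ that depends only on the two column counts is a DR function on $\{0,\dots,m\}^2$. We show that integrality forces such a function to be nearly concave in the direction $e=(1,-1)$. The proof is a discrete form of the touching argument used for maximum principles.

**Proposition A.1.** Let $\phi:\{0,\dots,m\}^2\to\mathbb Z$ be DR, with marginals at most $\Lambda\ge1$ in absolute value. Let $p$ be a lattice point and $T$ a positive integer such that $p\pm Te\in[50\Lambda,m-50\Lambda]^2$. Then
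$$\phi(p+Te)+\phi(p-Te)-2\phi(p)\le30\Lambda^2.$$

*Proof.* Consider the points $y=p+te+s(1,0)$ with integers $|t|\le T$ and $|s|\le50\Lambda$. Let $\ell$ be the affine function with $\ell(\pm T)=\phi(p\pm Te)$. Among these points, let $y$ minimize
$$U(y)=\phi(y)-\ell(t)+s^2/40-t^2/T^2.$$
Comparison with the point $p+te$ gives $|s|\le40\Lambda$.

Suppose that $|t|\le T-2$. Put $\xi=(2,2)=-2e+4(1,0)$. The points $y\pm\xi$ are among those considered, so minimality gives
$$\phi(y+\xi)+\phi(y-\xi)-2\phi(y)\ge-32/40.$$
The left side is an integer, and hence $\phi(y+\xi)-\phi(y)\ge\phi(y)-\phi(y-\xi)$.

Expand both sides along any monotone paths. Each side has two marginals in each direction, and every marginal on the left is at most every marginal of the same direction on the right. So all marginals of the same direction are equal. For $a\in\{1,2\}$, choose paths that leave $y-\xi$ and enter $y+\xi$ in direction $a$. This gives $\Delta_a\phi(y-\xi)=\Delta_a\phi(y+\xi-e_a)$.

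Since $\phi$ is DR, both marginals are constant on $y+\{-1,0,1\}^2$, and $\phi$ is affine there. Then $U(y+e)+U(y-e)-2U(y)=-2/T^2<0$, which contradicts minimality.

Therefore $|t|\ge T-1$, and so $|\phi(p+te)-\ell(t)|\le4\Lambda$. We conclude that
$$\phi(p)-\ell(0)=U(p)\ge U(y)\ge-4\Lambda-\Lambda|s|+s^2/40-1\ge-15\Lambda^2.\qquad∎$$

For example, let $4$ divide $m$, and suppose that an $(L,1/100)$-rounding of $u_1+u_2-2u_1u_2$ depends only on the column counts. Take $\Lambda=2L$, $p=(m/2,m/2)$ and $T=m/4$. Either $100L>m/4$, or the proposition gives $Lm/5\le120L^2$. In both cases $L\ge m/600$, so the range is $\Omega(m^2)$.

## B Omitted proof from Section 4

*Proof of Lemma 4.2.* Let $\delta>0$ be small. Implicit constants depend only on $f_0$. The function $F_0$ is DR. So is $G_0=F_0\circ P$, because $P$ has nonnegative entries and maps the cube into itself.

If $u=Pu$, then $\nabla F_0(u)$ is $\mathcal G$-invariant, so $\nabla G_0(u)=P\nabla F_0(u)=\nabla F_0(u)$. With $t=\|u-Pu\|_2$, Taylor expansion around $Pu$ therefore gives
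$$F_0-G_0=O(t^2),\qquad\nabla(F_0-G_0)=O(t).$$

Fix a smooth $\nu:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a sufficiently small $\zeta>0$, the function $\lambda(t)=\nu(\zeta\ln(t/\delta))$ satisfies $|t\lambda'|,|t^2\lambda''|\le\delta$. It equals $1$ for $t\ge\delta$. With $\lambda(0)=0$, it vanishes on $[0,2t_0]$ for some $t_0>0$.

Let $F_1=G_0+\lambda(t)(F_0-G_0)$. This function is smooth and nonnegative on the cube, and $|F_1-F_0|=O(\delta^2)$. By the product rule, each first or second partial derivative of $F_1$ is within $O(\delta)$ of a convex combination of the corresponding derivatives of $F_0$ and $G_0$.

Finally, let
$$R(u)=1+(2d+1)\sum_au_a-\Big(\sum_au_a\Big)^2.$$
On the cube, $R$ and its first derivatives are at least $1$, and its second derivatives equal $-2$. For a sufficiently large constant $C_2$ and sufficiently small $\delta$, the functions $F=F_1+C_2\delta R$ and $G=G_0+C_2\delta R$ have all the stated properties. ∎
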